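# Information Leakage Games: The Query Cost of Hidden Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the information leakage games of Alvim, Chatzikokolakis, Kawamoto and Palamidessi, a defender with $m$ actions and an attacker with $n$ actions jointly select one of $mn$ channels. We ask how many of these channels a randomized algorithm must inspect to find a nearly optimal defense. In a standard zero-sum game, $O((m+n)\log(m+n))$ payoffs suffice at any fixed accuracy. We show that this saving almost disappears when the defender's choice is hidden and the number of outputs is unrestricted. Fix a prior on finitely many secrets, a continuous convex vulnerability measure, and any positive additive error smaller than the largest possible leakage. Then $\Omega(mn/\log m)$ channels are necessary and $O(mn/\log m+m\log m)$ are sufficient, so the answer is $\Theta(mn/\log m)$ when $n\ge\log^2m$. For games whose utility is the level of differential privacy, the answer is $\Theta(mn)$.

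## 1 Introduction

A system can protect a secret by choosing at random among several behaviors without announcing its choice. Even if each behavior discloses the secret, their mixture may disclose nothing, as in the one-time pad. When an attacker can also influence the system, selecting the mixture becomes a strategic problem.

Alvim et al. [1] model this problem as an *information leakage game*. Each pair of actions determines a channel from secrets to outputs, and the utility is the leakage of the channel that the attacker perceives. They prove that equilibria exist and give algorithms for finding optimal defenses.

These algorithms use the channel of every pair of actions. Obtaining one channel can already be expensive: in the Crowds case study of [1], each is built with a probabilistic model checker. The authors note that their subgradient method may not cope with large action sets, and suggest looking for methods tailored to particular applications [1, Section 3.3].

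Standard game theory gives reason to hope for a general remedy. A matrix game can be solved approximately by reading a few rows and columns [3], because the payoff of a mixed strategy is an average, and averages can be sampled. Leakage, however, depends on how the outputs of different channels overlap, and a small sample shows few overlaps. In this paper we determine what sampling can still achieve. With unrestricted outputs and at least $\log^2m$ attacks, it reduces the number of channels needed by a factor of order $\log m$, and by no more.

### 1.1 Specific kinds of games

There are two families of games in [1]. In *QIF-games* the utility is a posterior vulnerability, as in quantitative information flow. In *DP-games* it is the differential-privacy level. The defender's choice may be visible to the attacker or hidden. Table 1 summarizes the four cases.

| | Visible choice | Hidden choice |
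|---|---|---|
| QIF-games | $O((m+n)\log(m+n))$, by [3] | $\Theta(mn/\log m)$ if $n\ge\log^2m$ |
| DP-games | $\Theta(mn)$ | $\Theta(mn)$ |

*Table 1. Number of channels needed by a randomized algorithm, at fixed non-trivial additive error and with no bound on the number of outputs.*

### 1.2 Contributions

For QIF-games we fix the secrets, the prior, the vulnerability measure and the error, and let the action sets grow.

- We prove that hidden choice requires $\Omega(mn/\log m)$ channels (Theorem 5). This holds for every continuous convex measure and every error below the largest possible leakage. The hard games have $O(m\log m)$ outputs, and all their pure strategy profiles have the same utility.
- We give an algorithm that inspects $O(mn/\log m+m\log m)$ channels, whatever the number of outputs (Theorem 7). It rests on an estimator for the vulnerability of a mixture that sees an $O(1/\log m)$ fraction of the components (Lemma 6).
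- We observe that DP-games require $\Omega(mn)$ channels, already with two secrets and two outputs (Theorem 9).

We count inspected channels only. The algorithm shows that the lower bound has the right order, but its constants are too large for practical use.

### 1.3 Related work

Grigoriadis and Khachiyan [3] gave the sublinear algorithm for matrix games, and Clarkson, Hazan and Woodruff [4] extended the approach to other optimization problems. A more recent line of work counts matrix-vector products [5, 6]. One such product may involve every entry of the game, so those bounds concern a different resource. Alvim et al. [2] compare the values of leakage games with visible and hidden choice. We know of no earlier bound on the number of channels needed under hidden choice.

The logarithm in our results has its origin in distribution estimation. Valiant and Valiant [7, 8] showed that entropy and statistical distance on $S$ symbols can be estimated with $\Theta(S/\log S)$ samples. Jiao, Han and Weissman [9] obtained minimax rates for statistical distance, which is equivalent to Bayes vulnerability for two equiprobable secrets. Our lower bound uses the method of matching moments under Poisson sampling, in the form given by Wu and Yang [10], including their reweighting of the priors. What we add is a family of channels that *no* mixture can repair, and its embedding in a game.

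Extrapolation from a small sample with alternating weights goes back to Good and Toulmin [11], and Orlitsky, Suresh and Wu [12] showed that it reaches a logarithmic factor. The result closest to our estimator is that of Jana, Polyanskiy and Wu [13], who recover the profile of an urn of $m$ colored balls from $\omega(m/\log m)$ of them. There, each individual has one color and unit weight. Here, an individual is a weighted channel, spread over arbitrarily many outputs with probabilities of arbitrarily different sizes.

The outer loop of our algorithm is the multiplicative-weights method of Freund and Schapire [14]. The bound for DP-games is the standard one for depth-two AND-OR trees (cf. [15]), after a simple encoding.

### 1.4 Plan of the paper

Section 2 fixes the model. Section 3 gives the two bounds for QIF-games, and Section 4 treats DP-games. Section 5 compares the results with standard games, and Section 6 concludes. All proofs are in Appendix A.

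## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$ and $\mathbb D\mathcal I$ for the distributions on a set $\mathcal I$. The point distribution on $x$ is $e_x$. Logarithms are natural.

### 2.1 Quantitative information flow

Let $\mathcal X$ be a set of $k$ secrets, with prior $\pi$. A *channel* $C$ is a stochastic matrix from $\mathcal X$ to a finite set $\mathcal Y$. It is *fully revealing* if its rows have disjoint supports.

A *vulnerability measure* is a continuous convex function $\mathbb V$ on $\mathbb D\mathcal X$. After an affine rescaling, we assume that it takes values in $[0,1]$. Examples are Bayes vulnerability $\max_x\rho(x)$ and rescaled negative Shannon entropy. If output $y$ has probability $P(y)$ and posterior $\rho_y$, the *posterior vulnerability* is
$$\mathbb V[\pi,C]=\sum_yP(y)\,\mathbb V(\rho_y).$$
By convexity it lies between $\mathbb V(\pi)$ and $\mathbb V(\pi)+\Gamma$, where
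$$\Gamma=\sum_x\pi(x)\mathbb V(e_x)-\mathbb V(\pi)$$
is the *largest possible leakage*. Fully revealing channels attain it.

A continuous convex function is the supremum of its affine minorants. Hence, by compactness, for each $\eta>0$ there are a finite set $\mathcal W$, a constant $L\ge1$ and a gain function $g:\mathcal W\times\mathcal X\to[-L,L]$ such that $\mathbb V_g(\rho)=\max_w\sum_x\rho(x)g(w,x)$ satisfies $\mathbb V-\eta\le\mathbb V_g\le\mathbb V$. We call $g$ an *$\eta$-approximation* of $\mathbb V$. Its posterior vulnerability is
$$\mathbb V_g[\pi,C]=\max_{\varphi:\mathcal Y\to\mathcal W}\ \sum_{x,y}\pi(x)\,C(x,y)\,g(\varphi(y),x).\tag{1}$$
For Bayes vulnerability we can take $\mathbb V_g=\mathbb V$ and $L=1$.

### 2.2 Leakage games and queries

A QIF-game with hidden choice has a channel $C_{da}$ for each defender action $d\in[m]$ and each attack $a\in[n]$, all with the same output set. The channels with a common $d$ form a *row* of the game, and those with a common $a$ form a *column*. A mixed strategy $\delta\in\mathbb D[m]$ guarantees the vulnerability
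$$f(\delta)=\max_a\mathbb V[\pi,C_{\delta a}],\qquad\text{where } C_{\delta a}=\sum_d\delta(d)\,C_{da}.$$
The function $f$ is convex, and its minimizers are the defender's equilibrium strategies [1]. We call $\delta$ *$\varepsilon$-optimal* if $f(\delta)\le\min f+\varepsilon$.

**Definition 1 (Query complexity).** A *query* $(d,a)$ returns the whole matrix $C_{da}$. We denote by $Q_\varepsilon(m,n)$ the least $Q$ for which some adaptive randomized algorithm, on every game with $m$ actions and $n$ attacks, makes at most $Q$ queries and returns an $\varepsilon$-optimal strategy with probability at least $2/3$. The algorithm knows $\pi$, $\mathbb V$ and $\mathcal Y$.

If $\varepsilon\ge\Gamma$, every strategy is $\varepsilon$-optimal. Unless stated otherwise, implicit constants may depend on $\mathcal X,\pi,\mathbb V$ and the accuracy. They never depend on $m$, $n$ or $\mathcal Y$.

## 3 QIF-games

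We begin with a variant of the binary-sum game of [1], which shows why plain sampling fails.

**Example 2 (The modular-sum game).** The secret is a uniform bit $x$, there is one attack, and action $d$ outputs $x+d \bmod m$. The uniform mixture leaks nothing, so its Bayes vulnerability is $1/2$. A uniform mixture of $q$ distinct random actions creates ambiguity only where two of them are consecutive. Its expected vulnerability is $1-\frac{q-1}{2(m-1)}$. Thus a sample of $o(m)$ actions suggests almost total leakage.

A more careful algorithm would notice an overlap after about $\sqrt m$ queries and extrapolate from it. A strong lower bound must therefore defeat every use of overlaps among the sampled channels.

### 3.1 A lower bound for QIF-games

We draw outputs from hidden distributions with random weights. The frequency of $j$-fold overlaps is governed by the $j$-th moment of the weights, so we need two very different laws with the same moments.

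**Lemma 3 (Matching moments).** *Let $K\ge8$ and $N\ge1$ be integers, and let $M=2K^2N^2$. There are finitely supported distributions $P_0,P_1$ on $[0,M]$, with mean $1$ and equal moments up to order $N$, such that*
$$\mathbb E_{\lambda\sim P_0}|\lambda-1|\le14/K\qquad\text{and}\qquad P_1(\lambda>0)\le1/K.$$

Weights from $P_0$ make all secrets produce almost uniform outputs. Weights from $P_1$ confine each secret to a small random set of outputs, and these sets barely intersect.

**Lemma 4 (Hiding and revealing lists).** *For every $\eta\in(0,1)$ and all large $s$, there are distributions $\mathcal H$ and $\mathcal R$ on lists of $s$ fully revealing channels, over a common set of $O(s\log s)$ outputs. Both are invariant under reordering of the list, and they satisfy the following.*

1. *For every list in the support of $\mathcal H$, the uniform mixture has vulnerability at most $\mathbb V(\pi)+\eta$.*
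2. *For every list in the support of $\mathcal R$, every mixture has vulnerability at least $\mathbb V(\pi)+\Gamma-\eta$.*
3. *For some $q=\Omega(s/\log s)$, the laws of the first $q$ channels under $\mathcal H$ and $\mathcal R$ are within total variation distance $\eta$.*

We fill a game with hiding lists and plant revealing lists in one column. An algorithm must then spend about $q$ queries on a typical column to rule it out.

**Theorem 5 (Lower bound).** *Fix $\mathcal X$, $\pi$, $\mathbb V$ and $0<\varepsilon<\Gamma$. There is $c>0$ such that, for all large $m$ and all $n\ge1$,*
$$Q_\varepsilon(m,n)\ge c\,\frac{mn}{\log m}.$$
*The bound holds even for games with $O(m\log m)$ outputs in which every channel is fully revealing.*

In particular, it does not help to receive the table of utilities $\mathbb V[\pi,C_{da}]$ for free, since that table is constant.

### 3.2 Computing defenses with fewer queries

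The logarithm in Theorem 5 cannot be removed. The reason is the following estimator.

**Lemma 6 (Estimating a mixture).** *For every $\eta\in(0,1)$ there is a constant $A$ such that the following holds for all large $m$, with $p=8A/\log m$. Let $C_1,\dots,C_{2m}$ be channels with a common output set, and let $\mu\in\mathbb D[2m]$ satisfy $\max_i\mu(i)\le m^{-1/2}$. Let $S$ be a random multiset in which the indices have independent $\mathrm{Poisson}(p)$ multiplicities. There is an estimator $\Phi$, which uses only $\mu$, $S$ and the channels $C_i$ with $i\in S$ and $\mu(i)>0$, such that*
$$\Pr\Big[\,\big|\Phi-\mathbb V[\pi,\textstyle\sum_i\mu(i)C_i]\big|>\eta\,\Big]\le m^{-1/5}.$$
*For Bayes vulnerability, $A$ and the threshold on $m$ depend only on $\eta$.*

The probability of an output under the mixture is unknown and may have any order of magnitude. The estimator therefore integrates over all scales.

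To solve a game, we run $O(\log m)$ rounds of multiplicative weights and use the estimator to find a strong attack in each round. Fresh samples in each round would cancel the logarithmic saving, so we sample each column once and prove that the sample can be reused.

**Theorem 7 (Upper bound).** *Fix $\mathcal X$, $\pi$, $\mathbb V$ and $\varepsilon>0$. There is $c'$ such that, for all $m\ge2$ and $n\ge1$,*
$$Q_\varepsilon(m,n)\le c'\Big(\frac{mn}{\log m}+m\log m\Big).$$
*For Bayes vulnerability, $c'$ depends only on $\varepsilon$.*

Together, the two theorems give our main result.

**Corollary 8 (Query complexity of QIF-games).** *For fixed $\mathcal X$, $\pi$, $\mathbb V$ and $0<\varepsilon<\Gamma$, we have $Q_\varepsilon(m,n)=\Theta(mn/\log m)$ as $m\to\infty$, uniformly over $n\ge\log^2m$.*

## 4 DP-games

Consider two adjacent secrets. A channel is *conforming* if its two rows have the same support. Its level $\mathbb V^{\rm DP}[C]$ is the maximum of $|\log(C(0,y)/C(1,y))|$ over that support. In a DP-game all channels are conforming, and by [1] a strategy $\delta$ guarantees
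$$f(\delta)=\max_a\mathbb V^{\rm DP}[C_{\delta a}]\qquad\text{or}\qquad f(\delta)=\max_{d:\,\delta(d)>0}\ \max_a\mathbb V^{\rm DP}[C_{da}],$$
under hidden or visible choice respectively. We define $\varepsilon$-optimality and queries as before.

Here one channel can determine the utility however small its weight, and even the logarithmic saving is lost.

**Theorem 9 (Query complexity of DP-games).** *Let $\varepsilon>0$, $m\ge3$ and $n\ge1$. With either kind of choice, an algorithm that finds an $\varepsilon$-optimal strategy with probability at least $2/3$ in every DP-game with two secrets and two outputs must make more than $mn/100$ queries in the worst case.*

## 5 Leakage games vs. standard games

With visible choice, a QIF-game is the matrix game with entries $\mathbb V[\pi,C_{da}]$ [2]. At fixed accuracy, it can therefore be solved with $O((m+n)\log(m+n))$ queries [3]. For $m=n$, hiding the defender's choice raises the cost from nearly linear to $\Theta(n^2/\log n)$.

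The separation needs many outputs. By (1), a game with utility $\mathbb V_g$ is also a matrix game, in which the attacker picks a pair $(a,\varphi)$. The logarithm of the number of such pairs grows linearly with $|\mathcal Y|$, which gives the following bounds.

**Proposition 10 (Games with few outputs).** *Fix $\mathcal X$, $\pi$, $\mathbb V$ and $0<\varepsilon<\Gamma$, and consider QIF-games with hidden choice and at most $Y$ outputs. Then $O\big((m+n(Y+\log mn))\log m\big)$ queries suffice. If $u=\min\{m,Y\}$ is large, then $\Omega(nu/\log^2u)$ queries are necessary.*

## 6 Conclusion and future work

At fixed accuracy, the number of channels used by the algorithms of [1] can be reduced by a logarithmic factor for QIF-games with $n\ge\log^2m$, and this is optimal. For DP-games it can be reduced by at most a constant factor. Larger savings require a restriction on the games, such as a small output set in the QIF case.

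Our bounds for QIF-games do not match when $n=o(\log^2m)$. We have also not determined the optimal dependence on $\varepsilon$, or the query complexity of approximating leakage within a multiplicative factor when the number of secrets grows.

## A Proofs

### Proof for Lemma 3

Let $\xi_j=K+K^2j^2$ for $0\le j\le N$, so that $K\le\xi_j\le M$. Put $h=(K-1)/K^2$. By Lagrange interpolation, every polynomial $F$ of degree at most $N$ satisfies $F(1)=\sum_jb_jF(\xi_j)$, where
$$b_j=\prod_{0\le i\le N,\ i\ne j}\frac{i^2+h}{i^2-j^2}.$$
We have $b_0>0$. For $j\ge1$,
$$|b_j|=\frac h{j^2}\cdot\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\prod_{1\le i\le N,\ i\ne j}\Big(1+\frac h{i^2}\Big)\le\frac{2h\,e^{2h}}{j^2}\le\frac4{Kj^2}.$$
Hence $\sum_{j\ge1}|b_j|\le7/K$.

The measures $e_1+\sum_{b_j<0}|b_j|e_{\xi_j}$ and $\sum_{b_j>0}b_je_{\xi_j}$ have equal moments of orders $0,\dots,N$, and their common mass is at most $1+7/K$. Normalize them to distributions $\tilde P_0$ and $\tilde P_1$. Then $\tilde P_0(\{1\})\ge1-7/K$, and $\tilde P_1$ is supported on $[K,M]$.

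For each atom $\xi\ge1$ set $P_i(\{\xi\})=\tilde P_i(\{\xi\})/\xi$, and put the remaining mass at $0$. The moment of order $j+1$ of $P_i$ is the moment of order $j$ of $\tilde P_i$. So both means are $1$, and the moments agree as required. Finally, $P_1(\lambda>0)\le1/K$, and
$$\mathbb E_{P_0}|\lambda-1|=2\,\mathbb E_{P_0}(1-\lambda)^+=2P_0(\{0\})\le14/K.\qquad\square$$

### Proof for Lemma 4

Take an $\eta/2$-approximation $g$ of $\mathbb V$, with bound $L$, and an integer $K\ge\max\{8,\ (k+1)/\eta,\ 232L/\eta^2\}$. Set
$$N=\lceil\log s\rceil,\qquad J=\lceil K^2\log s\rceil,\qquad\ell=\Big\lfloor\frac s{kK^2}\Big\rfloor,\qquad q=\Big\lfloor\frac{\ell}{16e^3K^2N}\Big\rfloor.$$
Let $P_0,P_1,M$ be as in Lemma 3. Identify $\mathcal X$ with $\mathbb Z_k$, and use the output set $[J]\times\mathbb Z_k\times[\ell]$.

A list of *type* $i\in\{0,1\}$ is generated as follows, with independent randomness for each draw.

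- For each $(x,j,c)\in\mathcal X\times[J]\times\mathbb Z_k$, draw $\ell$ weights from $P_i$ and normalize them to a distribution $p_{xjc}$ on $[\ell]$. If all the weights vanish, take the uniform distribution.
- For each $d\in[s]$, draw a uniform key $\kappa_d\in\mathbb Z_k$. For all $x$ and $j$, draw $Z_{dxj}$ from $p_{x,j,x+\kappa_d}$.
- On input $x$, the channel $C_d$ picks $j\in[J]$ uniformly and outputs $(j,\ x+\kappa_d,\ Z_{dxj})$.

Each $C_d$ is fully revealing, because of the second coordinate. The law of the list is invariant under reordering.

*Type 0 hides.* A distribution obtained from weights $\lambda(1),\dots,\lambda(\ell)$ is within $\ell_1$-distance $\frac2\ell\sum_z|\lambda(z)-1|$ of the uniform one. In expectation this is at most $28/K$.

Fix $x$ and $j$. Given the weights, the $s$ pairs $(x+\kappa_d,Z_{dxj})$ are i.i.d. on $k\ell$ points. By Cauchy–Schwarz, their empirical distribution has expected $\ell_1$-distance at most $\sqrt{k\ell/s}\le1/K$ from their law.

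Let $\bar C$ be the uniform mixture, and let $U$ be the channel with uniform rows. Averaging over $j$ shows that
$$\Delta=\sum_x\pi(x)\,\|\bar C(x,\cdot)-U(x,\cdot)\|_1$$
has expectation at most $29/K$. By (1),
$$\mathbb V[\pi,\bar C]\le\mathbb V_g[\pi,U]+L\Delta+\eta/2\le\mathbb V(\pi)+L\Delta+\eta/2.$$
By Markov's inequality, the event $L\Delta\le\eta/2$ fails with probability at most $58L/(K\eta)\le\eta/4$. Let $\mathcal H$ be type 0 conditioned on this event. This gives property 1.

*Type 1 reveals.* Call an output $(j,c,z)$ *exclusive to $x$* if $p_{x'jc}(z)=0$ for every $x'\ne x$. No channel of the list produces such an output from another secret.

A weight has variance at most $M$. By Chebyshev's inequality, $\ell$ weights all vanish with probability at most $M/\ell$. Hence $\Pr[p_{x'jc}(z)>0]\le1/K+M/\ell$.

Fix $d$ and $x$, and condition on $\kappa_d$. The $J$ events "$(j,x+\kappa_d,Z_{dxj})$ is not exclusive to $x$" are independent. For large $s$, each has probability at most $(k-1)(1/K+M/\ell)\le k/K$. By Hoeffding's inequality, more than a fraction $(k+1)/K$ of them occur with probability at most $e^{-2J/K^2}\le s^{-2}$.

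So, except with probability $k/s\le\eta/4$, every channel on every input $x$ produces an output exclusive to $x$ with probability at least $1-\eta$. Let $\mathcal R$ be type 1 conditioned on this event. The same property then holds for every mixture. Such an output has posterior $e_x$, and $0\le\mathbb V\le1$. Hence every mixture has vulnerability at least
$$(1-\eta)\sum_x\pi(x)\mathbb V(e_x)\ge\mathbb V(\pi)+\Gamma-\eta.$$
This gives property 2. Both conditioning events are symmetric in $d$, so invariance under reordering is preserved.

*The types look alike.* Fix $(x,j,c)$, with weights $\lambda(z)$. For each $z$, draw a Poisson count of mean $\Lambda_z=4q\lambda(z)/\ell$. By the choice of $q$, we have $\Lambda_z\le\theta:=N/(2e^3)$. The count equals $v$ with probability
$$\sum_{w\ge0}\frac{(-1)^w\,\mathbb E\,\Lambda_z^{v+w}}{v!\,w!}.$$
The terms with $v+w\le N$ agree for the two types. Hence the two laws of one count have total variation distance at most
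$$\sum_{t>N}\frac{(2\theta)^t}{t!}\le\sum_{t>N}\Big(\frac{2e\theta}t\Big)^t\le\sum_{t>N}e^{-2t}\le s^{-2}.$$
The $\ell$ counts are independent, so their joint laws are within $1/s$.

List the symbols $z$, with these multiplicities, in uniformly random order. Given the weights and its length, this sequence is an i.i.d. sample from $p_{xjc}$. The length has mean $4q$ and variance at most $4q+16q^2M/\ell$. It is therefore below $q$ with probability at most $1/q+2M/\ell$. Consequently, the two laws of $q$ draws from $p_{xjc}$ are within
$$1/s+2\,(1/q+2M/\ell)=O(\log^2s/s).$$

The first $q$ channels can be generated from the keys and $q$ draws from each of the $k^2J$ independent distributions $p_{xjc}$. Their two laws are thus within $O(\log^3s/s)\le\eta/2$. Each of the two conditionings adds at most $\eta/4$, which gives property 3. $\square$

### Proof for Theorem 5

Let $\gamma=(\Gamma-\varepsilon)/(2\Gamma)$ and $B=\lceil10/\gamma\rceil$. Since $\varepsilon/\Gamma=1-2\gamma$, we can choose $0<\eta<\min\{\Gamma,1/(10B)\}$ with
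$$\frac{\varepsilon+\eta}{\Gamma-\eta}\le1-\gamma.$$
Apply Lemma 4 with $s=\lfloor m/B\rfloor$. An algorithm for $m$ actions also solves games with fewer actions, by duplicating rows. We may therefore assume that $m=Bs$.

Split the actions into groups $D_1,\dots,D_B$ of size $s$, and give each group its own copy of the output set. A game then consists of one list for each group and each attack.

- In the *null game*, all lists are drawn independently from $\mathcal H$.
- In the *planted game* $G(a^*,b^*)$, the lists of column $a^*$ in the groups $b\ne b^*$ are instead drawn independently from $\mathcal R$.

In $G(a^*,b^*)$, the uniform strategy on $D_{b^*}$ guarantees $\mathbb V(\pi)+\eta$. The output identifies the group, so the vulnerability of a mixture is the weighted average of its vulnerabilities within the groups. Attack $a^*$ therefore shows that
$$f(\delta)\ge\mathbb V(\pi)+(1-\delta(D_{b^*}))(\Gamma-\eta).$$
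It follows that every $\varepsilon$-optimal $\delta$ has $\delta(D_{b^*})\ge\gamma$.

Consider an algorithm that makes at most $nq/10$ queries, without repetitions. Let $E(a^*,b^*)$ be the event that it makes at most $q$ queries in column $a^*$ and returns $\delta$ with $\delta(D_{b^*})<\gamma$. In every run, at most $n/10$ columns receive more than $q$ queries, and at most $1/\gamma\le B/10$ groups receive weight $\gamma$ or more. By averaging, there is a fixed pair $(a^*,b^*)$ for which $E(a^*,b^*)$ has probability at least $0.8$ in the null game.

The lists are independent and exchangeable, and the unread entries of a list remain exchangeable given the entries already read. So, in both games, we may answer the $i$-th query to a list with its $i$-th channel without changing the law of the run.

With this convention, $E(a^*,b^*)$ depends on column $a^*$ only through the first $q$ channels of each of its lists. By property 3, its probability in $G(a^*,b^*)$ is at least $0.8-B\eta\ge0.7$. The algorithm fails on this event. Hence $Q_\varepsilon(m,n)>nq/10=\Omega(mn/\log m)$. $\square$

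### Proof for Lemma 6

*Parameters.* Let $\hat\rho$ be the empirical distribution of $r$ independent draws from $\rho$, and put $\mathbb V_r(\rho)=\mathbb E\,\mathbb V(\hat\rho)$. We have $\mathbb E\|\hat\rho-\rho\|_2\le r^{-1/2}$, and $\mathbb V$ is uniformly continuous. So we can fix $r\ge2$ with $|\mathbb V_r-\mathbb V|\le\eta/4$ everywhere. For Bayes vulnerability, $r=\lceil16/\eta^2\rceil$ works for every $\mathcal X$.

Set $\omega^2=128\sqrt r/\eta$ and $A=4r^2\omega^2$, and assume that $m$ is so large that $p\le1/2$. Define
$$\psi(\sigma)=e^{-p\sigma}\sin^{2r}(\omega\sqrt\sigma)\in[0,1],\qquad I=\int_0^1\psi(\sigma)\,\frac{d\sigma}{\sigma^2}.$$
The integral is finite because $r\ge2$. The substitution $v=\omega\sqrt\sigma$ turns $d\sigma/\sigma^2$ into $2\omega^2v^{-3}dv$. On the interval of length $r^{-1/2}$ ending at the first maximum of the sine, we have $v<2\le\omega$ and $\sin^{2r}v\ge(1-\frac1{2r})^{2r}\ge\frac14$. Also $e^{-p\sigma}\ge\frac12$ on $[0,1]$. Hence
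$$I\ge\frac{\omega^2}{32\sqrt r}=\frac4\eta.$$

Write $\sin^{2r}v=\sum_{j\ge r}c_jv^{2j}$. This function is a combination of complex exponentials of frequency at most $2r$, with coefficients of total absolute value $1$. Hence $|c_j|\le(2r)^{2j}/(2j)!$. Put $\chi(j)=c_j\omega^{2j}j!/p^j$ for $j\ge r$, and $\chi(j)=0$ for $j<r$. Since $(2j)!\ge(j!)^2$,
$$|\chi(j)|\le\frac{(A/p)^j}{j!}\le e^{A/p}=m^{1/8},\qquad\text{and}\qquad\mathbb E\,\chi(\mathrm{Poisson}(p\sigma))=\psi(\sigma).\tag{2}$$

*The estimator.* Let $u_i(x,y)=\mu(i)\pi(x)C_i(x,y)$ and $u_i(y)=\sum_xu_i(x,y)$. For an output $y$ and a scale $t>0$, consider the following experiment.

1. Each copy of each $i\in S$ *fires* independently with probability $\min\{1,t\,u_i(y)\}$. If it fires, it emits the secret $x$ with probability $u_i(x,y)/u_i(y)$.
2. Let $F$ be the number of copies that fire. If $F<r$, the score is $0$.
3. Otherwise, choose $r$ of the emissions uniformly without replacement. The score is $\chi(F)$ times the value of $\mathbb V$ at their empirical distribution.

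Let $H_{y,t}(S)$ be the expected score given $S$, and define
$$\Phi(S)=\frac1I\sum_y\int_0^\infty H_{y,t}(S)\,\frac{dt}{t^2}.$$

*Sensitivity.* Add one copy of $i$ to $S$. Since $r\ge2$, the score can change only if the new copy and at least one old copy both fire. Write $\alpha=u_i(y)$ and $\beta=\sum_{j\in S}u_j(y)$, counting multiplicities. By (2),
$$|H_{y,t}(S+i)-H_{y,t}(S)|\le2m^{1/8}\min\{1,t\alpha\}\min\{1,t\beta\}.$$
For $\beta\ge\alpha>0$, splitting the integral at $1/\beta$ and $1/\alpha$ gives
$$\int_0^\infty\min\{1,t\alpha\}\min\{1,t\beta\}\,\frac{dt}{t^2}=\alpha\Big(2+\log\frac\beta\alpha\Big)\le\alpha(2+\log m)+\frac\beta m.$$
The last bound also holds when $\beta<\alpha$ or $\alpha=0$, since the integral is then at most $2\alpha$. Sum over $y$, use $I\ge2$, and write $\mu(S)=\sum_{j\in S}\mu(j)$. We obtain
$$|\Phi(S+i)-\Phi(S)|\le m^{1/8}\Big(\mu(i)(2+\log m)+\frac{\mu(S)}m\Big).\tag{3}$$
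Building $S$ one copy at a time also bounds $\sum_y\int|H_{y,t}(S)|\,t^{-2}dt$ by a polynomial in $|S|$. So $\Phi$ is well defined, it has finite variance, and Fubini's theorem applies.

*Bias.* Under the mixture, $y$ has probability $P(y)=\sum_iu_i(y)$. Outputs with $P(y)=0$ contribute nothing, so assume that $P(y)>0$.

Over the randomness of both $S$ and the experiment, $F$ is Poisson with mean $p\sigma_t$, where $\sigma_t=\sum_i\min\{1,t\,u_i(y)\}$. Given $F$, the emissions taken in random order are i.i.d., with some law $\rho_{y,t}$ that does not depend on $F$. By (2),
$$\mathbb E\,H_{y,t}(S)=\psi(\sigma_t)\,\mathbb V_r(\rho_{y,t})\in[0,1].$$
For $t\le1/P(y)$ no firing probability is truncated. Then $\sigma_t=tP(y)$, and $\rho_{y,t}$ is the posterior $\rho_y$. These scales contribute exactly $I\,P(y)\,\mathbb V_r(\rho_y)$ to the integral. The remaining scales contribute between $0$ and $\int_{1/P(y)}^\infty t^{-2}dt=P(y)$. Therefore
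$$\big|\mathbb E\,\Phi-\mathbb V[\pi,\textstyle\sum_i\mu(i)C_i]\big|\le\eta/4+1/I\le\eta/2.$$

*Variance.* For independent $\mathrm{Poisson}(p)$ multiplicities and square-integrable $\Phi$, the Poisson Poincaré inequality [16, Chapter 18] states that
$$\operatorname{Var}\Phi\le p\sum_i\mathbb E\big(\Phi(S+i)-\Phi(S)\big)^2.$$
We have $\sum_i\mu(i)^2\le m^{-1/2}$ and $\mathbb E\,\mu(S)^2=p^2+p\sum_i\mu(i)^2\le1$. Thus (3) gives
$$\operatorname{Var}\Phi\le m^{1/4}\Big(\frac{(2+\log m)^2}{\sqrt m}+\frac2m\Big).$$
By Chebyshev's inequality, $\Pr[\,|\Phi-\mathbb E\Phi|>\eta/2\,]\le m^{-1/5}$ for large $m$. All constants and thresholds depend only on $r$ and $\eta$. $\square$

### Proof for Theorem 7

We may assume that $\varepsilon\le1$. We may also assume that $m$ is large and $n\ge2$, since otherwise we can read the whole game. Let $\eta=\varepsilon/4$, let $g$ be an $\eta$-approximation of $\mathbb V$ with bound $L$, and put $T=\lceil2L^2\eta^{-2}\log m\rceil$.

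The multiplicative-weights rule computes $\delta_t\in\mathbb D[m]$ deterministically from loss vectors $h_1,\dots,h_{t-1}$. By [17, Theorem 2.2], for any $h_1,\dots,h_T\in[-L,L]^m$ and every $\delta$,
$$\frac1T\sum_t\langle\delta_t,h_t\rangle\le\frac1T\sum_t\langle\delta,h_t\rangle+\eta.\tag{4}$$

*The algorithm.* For each attack $a$, draw an independent multiset $S_a$ as in Lemma 6. Query $(d,a)$ for every $d\in S_a\cap[m]$.

Call an action $d$ *heavy* for $\delta$ if $\delta(d)>m^{-1/2}$. Split each heavy action into $\lceil\delta(d)\sqrt m\rceil$ copies of equal weight. One copy keeps the index $d$. The others, at most $\sqrt m$ in total, receive indices above $m$ by a fixed rule. Unused indices have weight $0$. Lemma 6, applied with $S_a$, now gives an estimate $\Phi_a(\delta)$ of $\mathbb V[\pi,C_{\delta a}]$. Computing it requires only the initial queries and the rows of the heavy actions.

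Round $t=1,\dots,T$ has four steps, with all ties broken by a fixed order.

1. Read the rows of the actions that are heavy for $\delta_t$.
2. Set $E_t(a)=\mathbb V[\pi,C_{\delta_ta}]$ if $a$ was selected in an earlier round. Set $E_t(a)=\Phi_a(\delta_t)$ for every other attack.
3. Read columns in decreasing order of $E_t$, until reaching an attack with $E_t(a)\le\mathbb V[\pi,C_{\delta_ta}]+\eta$. *Select* this attack as $a_t$. If there is none, select the attack of lowest index.
4. Let $\varphi_t$ attain the maximum in (1) for $C_{\delta_ta_t}$, and set $h_t(d)=\sum_{x,y}\pi(x)C_{da_t}(x,y)g(\varphi_t(y),x)$.

The output is $\bar\delta=\frac1T\sum_t\delta_t$.

*Correctness when all rounds are good.* Let $a^*(\delta)$ be the first attack attaining $f(\delta)$. Call round $t$ *good* if $|E_t(a^*(\delta_t))-f(\delta_t)|\le\eta$. In a good round, $a^*(\delta_t)$ passes the test of step 3, so $E_t(a_t)\ge f(\delta_t)-\eta$. Hence
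$$\langle\delta_t,h_t\rangle=\mathbb V_g[\pi,C_{\delta_ta_t}]\ge E_t(a_t)-2\eta\ge f(\delta_t)-3\eta.$$
By (1), we also have $\langle\delta,h_t\rangle\le f(\delta)$ for every $\delta$. If all rounds are good, convexity and (4) give
$$f(\bar\delta)\le\frac1T\sum_tf(\delta_t)\le\frac1T\sum_t\langle\delta_t,h_t\rangle+3\eta\le\min f+4\eta.$$

*Reusing the samples.* Let $\delta_t^{-a}$ be the iterate obtained by running the algorithm with attack $a$ deleted, using the same samples for the other attacks. It is independent of $S_a$. Deleting an attack that is not selected changes no selection. By induction, $\delta_t=\delta_t^{-a}$ whenever $a$ was not selected before round $t$.

Let $M_{t,a}$ be the event that $\Phi_a(\delta_t^{-a})$ has error greater than $\eta$. By Lemma 6, conditionally on the samples of the other attacks, $M_{t,a}$ has probability at most $m^{-1/5}$.

Suppose that round $t$ is not good, and let $a=a^*(\delta_t)$. This attack was not selected earlier, since otherwise its estimate would be exact. So $a^*(\delta_t^{-a})=a$, where $a^*$ still refers to the full game, and $M_{t,a}$ occurs. The event $a^*(\delta_t^{-a})=a$ is determined by the samples of the other attacks. Therefore
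$$\Pr[\text{round }t\text{ is not good}]\le m^{-1/5}\ \mathbb E\,\#\{a:a^*(\delta_t^{-a})=a\}\le t\,m^{-1/5}.$$
For the last inequality, at most $t-1$ attacks were selected earlier, and among the others only $a^*(\delta_t)$ can be counted. All rounds are thus good except with probability $T^2m^{-1/5}$, which is at most $1/10$ for large $m$.

*Number of queries.* The initial samples cost at most $pmn$ queries in expectation. Each round reads at most $\sqrt m$ heavy rows and the selected column. Any other column $a$ read in round $t$ has failed the test of step 3. It was therefore not selected earlier, and $M_{t,a}$ occurs. The expected total is at most
$$pmn+T\big(n\sqrt m+m+m^{4/5}n\big)=O\Big(\frac{mn}{\log m}+m\log m\Big).$$
Stop the algorithm before it exceeds ten times this bound. By Markov's inequality, it still succeeds with probability at least $0.8$. For Bayes vulnerability, $L=1$ and the constants of Lemma 6 depend only on $\eta$. $\square$

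### Proof for Theorem 9

Consider the conforming channels
$$C^0=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad C^1=\begin{pmatrix}1/2&1/2\\ e^{-2\varepsilon}/2&1-e^{-2\varepsilon}/2\end{pmatrix}.$$
The first has level $0$. The first output shows that every mixture giving positive weight to $C^1$ has level at least $2\varepsilon$.

In the null game, each row has $C^1$ at one independent, uniformly random position, and $C^0$ elsewhere. The game $G(d^*)$ is obtained by replacing the $C^1$ of row $d^*$ with $C^0$. Under either kind of choice, its only $\varepsilon$-optimal strategy is $e_{d^*}$.

Run an algorithm with at most $mn/100$ queries on the null game. In a given row, it finds $C^1$ within its first $\lfloor n/4\rfloor$ queries to that row with probability at most $1/4$. At most $0.04\,m$ rows receive more than $n/4$ queries. So, for an independent uniform $d^*$, it finds the $C^1$ of row $d^*$ with probability at most $0.29$, and it returns $e_{d^*}$ with probability at most $1/m$.

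If neither event occurs, its run on $G(d^*)$ is identical and its answer is wrong. Its average success probability on these games is therefore at most $0.29+1/3<2/3$. $\square$

### Proof for Proposition 10

For the upper bound, use the algorithm of Theorem 7 without the initial samples, and replace steps 1–3 as follows. Draw $R$ fresh actions from $\delta_t$ and read their rows. Select the attack for which the average of the $R$ sampled channels has the largest posterior $\mathbb V_g$, and read its column.

For fixed $(a,\varphi)$, the sum in (1) for this average channel is a mean of $R$ independent variables in $[-L,L]$. By Hoeffding's inequality, its error exceeds $\eta$ with probability at most $2e^{-R\eta^2/(2L^2)}$. Take a union bound over the $T$ rounds and the at most $n|\mathcal W|^Y$ pairs. With $R=O(Y+\log mn)$, all errors are at most $\eta$ with probability at least $2/3$. In that case $\langle\delta_t,h_t\rangle\ge f(\delta_t)-3\eta$ in every round, and correctness follows as before. The number of queries is at most $T(m+nR)$.

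For the lower bound, apply Theorem 5 with $m'=\lfloor c_1u/\log u\rfloor$ actions. For a small enough constant $c_1>0$, its games have at most $Y$ outputs and $m'\le m$. Duplicating rows extends them to $m$ actions, and gives the bound $\Omega(nm'/\log m')=\Omega(nu/\log^2u)$. $\square$
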